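\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Finite length of the alternating iteration of\\ two mappings in negative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\footnotesize {\em Abstract:} In a complete CAT$(-1)$ space, the iterates of the composition of two firmly nonexpansive mappings converge strongly, without any compactness assumption, if the composition has a fixed point and the two mappings have no common one. In fact, the orbits have finite length. We bound this length with optimal dependence on the gap between the mappings, and obtain a linear rate of asymptotic regularity and a rate of metastability that needs no modulus of total boundedness.}

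\section{Introduction}

Let $T_1,T_2$ be firmly nonexpansive self-mappings of a complete CAT$(0)$ space $X$ such that $S:=T_2\circ T_1$ has a fixed point. We study the sequences
\begin{equation}\label{it}
y_n:=T_1x_n,\qquad x_{n+1}:=T_2y_n\qquad(n\in\N).
\end{equation}
In the model case, $T_1$ and $T_2$ are the resolvents of order $\lambda$ of proper, convex, lower semicontinuous functions $f_1$ and $f_2$. The pairs $(u,T_1u)$ with $u\in\Fix(S)$ are then exactly the solutions of
\begin{equation}\label{min}
\argmin_{(x,y)\in X\times X}\Big(f_2(x)+f_1(y)+\frac1{2\lambda}d(x,y)^2\Big).
\end{equation}
Weak convergence to a solution was proved in \cite{BCR} for Hilbert spaces and in \cite{Ban} for CAT$(0)$ spaces. See also \cite{Rei} for projections in the Hilbert ball.

For general firmly nonexpansive mappings, Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{ALN} proved asymptotic regularity, $\Delta$-convergence and, under a compactness assumption, strong convergence. Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLN} extracted an exponential rate of asymptotic regularity and, for totally bounded $X$, a rate of metastability. For two metric projections, Lytchak and Petrunin \cite{LP} showed that $d(x_n,x_{n+1})=o(1/\sqrt n)$. They also showed that three projections need not have an asymptotically regular composition. Other strong convergence results assume a regularity property of the problem \cite{BSS,KLN2}, and Hundal's example \cite{Hun} shows that some assumption is needed.

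We ask whether curvature can take the place of compactness. The answer depends on the {\it gap}
\[\delta:=d(u,T_1u),\qquad u\in\Fix(S),\]
which is independent of $u$ and vanishes exactly when $T_1$ and $T_2$ have a common fixed point. A positive gap does not help in Hilbert space, and negative curvature does not help when the gap is zero (Remark \ref{rem-hundal}). We prove that the two together suffice. If $X$ is CAT$(-1)$, $\delta>0$ and $d(x_0,u)\le b$, then
\[\sum_{n=0}^\infty d(x_n,x_{n+1})\le 2^{13}\,b\,\frac{\sqrt{1+b^2+\delta^2}}{\delta}.\]
So in negative curvature it is the inconsistent problems that behave better.

For projections onto sets at a positive distance, convergence is to be expected from the well-known contraction of projections in negative curvature. General firmly nonexpansive mappings need not contract at all, as translations of the real line show. Our proof rests on the observation that this is essentially the only exception: a set of points that is moved a definite distance, with little loss in mutual distances, behaves like a subset of a line.

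Section 3 makes this observation quantitative. Section 4 contains the length bound and a rate of asymptotic regularity linear in $1/\varepsilon$. Section 5 allows summable errors and gives a rate of metastability. Section 6 shows that the bounds of Section 4 are optimal up to absolute constants for $b,\delta\le1$. We do not claim that their dependence on large $b$ is optimal. Section 7 treats any finite number of mappings, where orbits converge strongly to a fixed point or to a cycle of period two.

\section{Preliminaries}

\subsection{CAT$(-1)$ spaces}

A geodesic space is CAT$(-1)$ if its triangles are at least as thin as their comparison triangles in the hyperbolic plane $\mathbb H^2$ (see \cite{BH}). Examples are $\R$-trees, Hadamard manifolds of sectional curvature at most $-1$, real hyperbolic spaces of finite or infinite dimension, and the Hilbert ball \cite{GR}. By rescaling, our results apply to CAT$(\kappa)$ spaces for every $\kappa<0$.

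Every CAT$(-1)$ space is CAT$(0)$. We use three standard properties of CAT$(0)$ spaces (see \cite{BH,BN}). If $m$ is the midpoint of $[y,z]$, then
\begin{equation}\label{CN}
d(x,m)^2\le\tfrac12d(x,y)^2+\tfrac12d(x,z)^2-\tfrac14d(y,z)^2.
\end{equation}
Any four points satisfy
\begin{equation}\label{CS}
d(x,y')^2+d(y,x')^2\le d(x,y)^2+d(x',y')^2+2d(x,x')d(y,y').
\end{equation}
For $y,z\ne x$, denote the cosine of the {\it Euclidean} comparison angle at $x$ by
\[c_x(y,z):=\frac{d(x,y)^2+d(x,z)^2-d(y,z)^2}{2d(x,y)d(x,z)}.\]
If $y_s\in[x,y]$ and $z_s\in[x,z]$ are at distance $s$ from $x$, then
\begin{equation}\label{angle}
d(y_s,z_s)^2\le2s^2\big(1-c_x(y,z)\big).
\end{equation}

For the quadrilateral with consecutive vertices $x,y,y',x'$, put
\[\psi:=d(x,y)^2+d(x',y')^2+d(x,x')^2+d(y,y')^2-d(x,y')^2-d(y,x')^2.\]
This quantity is invariant under the symmetries of the quadrilateral. By \eqref{CS}, $\psi\ge(d(x,x')-d(y,y'))^2$.

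\subsection{Firmly nonexpansive mappings}

A self-mapping $T$ of a CAT$(0)$ space is {\it firmly nonexpansive} if
\[d(Tx,Ty)\le d\big((1-t)x+tTx,(1-t)y+tTy\big)\]
for all $x,y$ and $t\in[0,1]$. In complete spaces, metric projections onto closed convex sets and resolvents of proper, convex, lower semicontinuous functions are of this kind \cite{ALL}. Firmly nonexpansive mappings have the following property \cite{ALN}, which is all that our upper bounds use.

\begin{definition}
$T:X\to X$ has {\it property $(P_2)$} if, for all $x,y\in X$,
\[2d(Tx,Ty)^2\le d(x,Ty)^2+d(y,Tx)^2-d(x,Tx)^2-d(y,Ty)^2.\]
\end{definition}

With $x'=Tx$ and $y'=Ty$, property $(P_2)$ is the second inequality in
\begin{equation}\label{P2}
\big(d(x,Tx)-d(y,Ty)\big)^2\le\psi\le d(x,y)^2-d(Tx,Ty)^2.
\end{equation}
In particular, $T$ is nonexpansive. If $T_1,T_2$ have $(P_2)$, then $T_1$ preserves distances on $\Fix(S)$, so \eqref{P2} shows that the gap is well defined.

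\subsection{Quantitative forms of convergence}

A {\it rate of asymptotic regularity} for $(x_n)$ is a rate of convergence for $d(x_n,x_{n+1})\to0$. A {\it rate of metastability} is a bound $\Psi(\varepsilon,g)$ such that, for all $\varepsilon>0$ and $g:\N\to\N$,
\[\exists n\le\Psi(\varepsilon,g)\ \forall i,j\in[n,n+g(n)]\ \big(d(x_i,x_j)\le\varepsilon\big).\]
See \cite{Koh} for background. The {\it length} of $(x_n)$ is $\sum_n d(x_n,x_{n+1})$. Given $b,\delta>0$, we write throughout
\begin{equation}\label{eta}
\eta:=2^{-16}\,\frac{\delta^2}{1+b^2+\delta^2}.
\end{equation}
No attempt is made to optimize numerical constants.

\section{Almost isometric pairs}

In this section $X$ is a CAT$(-1)$ space. The first lemma strengthens the inequality $\psi\ge0$, which characterizes CAT$(0)$ spaces among geodesic spaces \cite{BN}. It is the only place in our upper bounds where negative curvature is used.

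\begin{lemma}\label{lem-quad}
Let $x,y,x',y'\in X$ with $a:=d(x,y)>0$ and $l:=d(x,x')>0$. Then
\[a^2l^2\big(1-c_x(y,x')^2\big)\le\big(12+5\max\{a,l\}^2\big)\psi.\]
\end{lemma}

\begin{proof}
By symmetry assume $a\le l$. Put $q:=d(y,x')$ and $c:=c_x(y,x')$. In the comparison triangle in $\mathbb H^2$ for $x,y,x'$, the median from the vertex corresponding to $x$ has length $\mu$, where
\[2\cosh(q/2)\cosh\mu=\cosh a+\cosh l.\]
Set $\Gamma:=\frac12(a^2+l^2)-\frac14q^2-\mu^2$. If $m$ is the midpoint of $[y,x']$, then $d(x,m)\le\mu$, and \eqref{CN} gives
\[d(x,y')^2\le2\mu^2+2d(y',m)^2\le a^2+l^2+d(x',y')^2+d(y,y')^2-q^2-2\Gamma.\]
Thus $\psi\ge2\Gamma$, and it remains to bound $\Gamma$ from below.

Let $P:=\mu+q/2$ and $Q:=|\mu-q/2|$. The triangle inequality in $\mathbb H^2$ gives $Q\le a\le l\le P$. Moreover,
\[\cosh P+\cosh Q=\cosh a+\cosh l,\qquad 2\Gamma=(a^2-Q^2)-(P^2-l^2)\le a^2.\]
The function $F(z):=\cosh\sqrt z$ is a power series with positive coefficients, so $F$ and $F'$ are convex on $[0,\infty)$. Hence
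\[F'(l^2)(P^2-l^2)\le F(P^2)-F(l^2)=\int_{Q^2}^{a^2}F'(z)\,dz.\]
Since $F'(l^2)/F'(0)=\sinh(l)/l\ge1+l^2/6$, we have for $0\le z\le l^2$
\[1-\frac{F'(z)}{F'(l^2)}\ge\Big(1-\frac z{l^2}\Big)\Big(1-\frac{F'(0)}{F'(l^2)}\Big)\ge\frac{l^2-z}{6+l^2}.\]
These two estimates give
\[2\Gamma\ge\int_{Q^2}^{a^2}\frac{l^2-z}{6+l^2}\,dz\ge\frac{(a^2-Q^2)(l^2-Q^2)}{2(6+l^2)}\ge0.\]
Finally, $PQ=|\mu^2-q^2/4|=|alc-\Gamma|$, so
\begin{align*}
(a^2-Q^2)(l^2-Q^2)&=a^2l^2-Q^2(P^2+2\Gamma)\\
&\ge a^2l^2(1-c^2)-\Gamma(2al+\Gamma+2Q^2)\\
&\ge a^2l^2(1-c^2)-\tfrac92\Gamma l^2.
\end{align*}
Therefore $a^2l^2(1-c^2)\le4\Gamma(6+l^2)+\frac92\Gamma l^2\le(12+5l^2)\psi$.
\end{proof}

The next lemma combines an almost straight angle with an almost zero angle.

\begin{lemma}\label{lem-angle}
Let $x,z,w\ne p$ satisfy $c_p(x,z)\le-\frac{63}{64}$ and $c_p(w,z)\ge\frac{63}{64}$. Then
\[d(x,w)\ge d(p,w)+\tfrac12d(p,x).\]
\end{lemma}

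\begin{proof}
Put $\rho:=d(p,x)$ and $l:=d(p,z)$. If $d(p,w)\le\rho/4$, the triangle inequality gives the claim. Otherwise let $s:=\min\{\rho,l\}/4$, and let $x_s,z_s,w_s$ be the points at distance $s$ from $p$ on $[p,x],[p,z],[p,w]$. We have
\[\rho+l-d(x,z)=\frac{2\rho l\,(1+c_p(x,z))}{\rho+l+d(x,z)}\le\frac{\rho l/32}{2\max\{\rho,l\}}=\frac s{16}.\]
So $d(x_s,z_s)\ge d(x,z)-(\rho-s)-(l-s)\ge2s-s/16$. By \eqref{angle}, $d(w_s,z_s)\le s/\sqrt{32}$. It follows that $d(x_s,w_s)\ge\sqrt3\,s$, and \eqref{angle} now gives $c_p(x,w)\le-1/2$. Hence
\[d(x,w)^2\ge d(p,w)^2+\rho\,d(p,w)+\rho^2\ge\big(d(p,w)+\rho/2\big)^2.\qedhere\]
\end{proof}

For the rest of the section, fix $T:X\to X$ with $(P_2)$, a point $u$ with $\delta:=d(u,Tu)>0$, and $b>0$. Call a pair $(x,y)$ {\it tight} if
\[d(Tx,Ty)\ge(1-\eta)d(x,y).\]
Let $A$ be the set of all $x$ such that $d(x,u)\le b$ and $(x,u)$ is tight. Note that $u\in A$. For $x\in A$, \eqref{P2} gives $(d(x,Tx)-\delta)^2\le2\eta b^2\le\delta^2/4$, so
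\begin{equation}\label{disp}
\delta/2\le d(x,Tx)\le2\delta.
\end{equation}

\begin{lemma}\label{lem-sign}
Let $(x,y)$ be a tight pair of distinct points of $A$, and put
\[c_1:=c_x(y,Tx),\quad c_2:=c_y(x,Ty),\quad c_3:=c_{Tx}(Ty,x),\quad c_4:=c_{Ty}(Tx,y).\]
There is $\sigma=\sigma(x,y)\in\{-1,1\}$ such that each of $\sigma c_1,-\sigma c_2,-\sigma c_3,\sigma c_4$ is at least $\frac{63}{64}$. In particular, $\sigma(y,x)=-\sigma(x,y)$.
\end{lemma}

\begin{proof}
Write $a:=d(x,y)$, $a':=d(Tx,Ty)$, $l:=d(x,Tx)$, $l':=d(y,Ty)$ and $E:=a^2-a'^2$. Then $a/2\le a'\le a\le2b$, both $l$ and $l'$ lie in $[\delta/2,2\delta]$, and $0\le\psi\le E\le2\eta a^2$. Lemma \ref{lem-quad}, applied at each of the four vertices, gives
\[1-|c_i|\le1-c_i^2\le\frac{20(1+b^2+\delta^2)\cdot2\eta a^2}{(a/2)^2(\delta/2)^2}=\frac{640}{2^{16}}<\frac1{64}.\]
To compare the signs, use the identities
\begin{align*}
2al\,c_1+2al'c_2&=\psi+E,\\
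2a'l\,c_3+2a'l'c_4&=\psi-E,\\
2al\,c_1+2a'l\,c_3&=\psi+l^2-l'^2.
\end{align*}
Each summand on the left has absolute value at least $\frac{63}{128}a\delta$. On the other hand, $\psi\le E\le4\eta ab\le2^{-15}a\delta$, and by \eqref{P2},
\[|l^2-l'^2|\le4\delta\sqrt\psi\le4\sqrt{2\eta}\,a\delta\le a\delta/32.\]
So each right-hand side has absolute value less than $a\delta/2$. In each identity the two summands must therefore have opposite signs.
\end{proof}

Informally, $\sigma(x,y)=1$ means that $T$ pushes $x$ towards $y$. The sign $\sigma(u,\cdot)$ divides $A\setminus\{u\}$ into two sides. On each side, distances between tight pairs are controlled by radial coordinates, as they would be on a half-line.

\begin{proposition}\label{prop-line}
Let $(x,y)$ be a tight pair in $A\setminus\{u\}$ with $\sigma(u,x)=\sigma(u,y)$. Then
\[d(x,y)\le4\max\big\{|d(x,u)-d(y,u)|,\ |d(Tx,Tu)-d(Ty,Tu)|\big\}.\]
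\end{proposition}

\begin{proof}
We may assume that $x\ne y$ and, after exchanging $x$ and $y$, that $\sigma(x,y)=1$. Then $c_y(x,Ty)\le-\frac{63}{64}$ and $c_{Tx}(Ty,x)\le-\frac{63}{64}$.

If $\sigma(u,y)=-1$, then $c_y(u,Ty)\ge\frac{63}{64}$. Lemma \ref{lem-angle} with $p=y$ and $z=Ty$ gives
\[d(x,u)-d(y,u)\ge\tfrac12d(x,y).\]
Otherwise $\sigma(u,x)=1$, so $c_{Tx}(Tu,x)\ge\frac{63}{64}$. Lemma \ref{lem-angle} with $p=Tx$ and $z=x$ gives
\[d(Ty,Tu)-d(Tx,Tu)\ge\tfrac12d(Tx,Ty)\ge\tfrac14d(x,y).\qedhere\]
\end{proof}

\section{Finite length and rate of asymptotic regularity}

In this section and the next, $X$ is a CAT$(-1)$ space, $T_1,T_2:X\to X$ have $(P_2)$, $u\in\Fix(S)$, $v:=T_1u$ and $\delta:=d(u,v)>0$. For the sequences \eqref{it}, put
\[R_n:=d(x_n,u),\qquad r_n:=d(x_n,x_{n+1}).\]
By nonexpansivity,
\begin{equation}\label{chain}
R_n\ge d(y_n,v)\ge R_{n+1},\qquad r_n\ge d(y_n,y_{n+1})\ge r_{n+1}.
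\end{equation}

\begin{lemma}\label{lem-tri}
If $R_0\le b$, then every $n\in\N$ satisfies at least one of the following:
\begin{itemize}
\item[(a)] $r_n\le4(R_n-R_{n+2})$;
\item[(b)] $R_{n+2}\le(1-\eta)R_n$;
\item[(c)] $r_{n+1}\le(1-\eta)r_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that (b) and (c) fail. Then $R_{n+2}>0$, so $x_n,x_{n+1}\ne u$ and $y_n\ne v$. By \eqref{chain}, the pairs $(u,x_n)$, $(u,x_{n+1})$ and $(x_n,x_{n+1})$ are tight for $T_1$, and $(v,y_n)$ is tight for $T_2$. Section 3 applies to $T_1$ with base point $u$ and to $T_2$ with base point $v$, with the same $\delta$ and $\eta$. Let $\sigma_1,\sigma_2$ be the corresponding signs, and put $\sigma:=\sigma_1(u,x_n)$.

By Lemma \ref{lem-sign} for $T_1$, the number $c_v(y_n,u)$ has sign $-\sigma$. As $u=T_2v$, this says that $\sigma_2(v,y_n)=-\sigma$. By Lemma \ref{lem-sign} for $T_2$, the number $c_u(x_{n+1},v)$ then has sign $\sigma$, that is, $\sigma_1(u,x_{n+1})=\sigma$. So Proposition \ref{prop-line} applies to $(x_n,x_{n+1})$. All four distances on its right-hand side lie in $[R_{n+2},R_n]$, which gives (a).
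\end{proof}

Lemma \ref{lem-tri} alone gives a length bound of order $b/\eta$. To reach the optimal order we need an auxiliary estimate, which holds in every CAT$(0)$ space and for any gap. Inequality \eqref{mean} below appears, for points of an orbit, in the proof of \cite[Theorem 3.1]{KLN}. Reading such a recursion as a random walk goes back to work on Krasnoselski--Mann iterations \cite{BB,CSV}.

\begin{lemma}\label{lem-walk}
For $0\le k\le n$, we have $r_n\le2R_k/\sqrt{n-k+1}$.
\end{lemma}

\begin{proof}
Let $p,q\in X$, $p':=T_1p$ and $q':=T_1q$. By \eqref{CS},
\[d(p,q')^2+d(p',Sq)^2-d(p,p')^2-d(q',Sq)^2\le2d(p',q')d(p,Sq),\]
and the same holds with $p$ and $q$ exchanged. Add these two inequalities, and use $(P_2)$ for $T_1$ at $p,q$ and for $T_2$ at $p',q'$. This gives
\[d(p',q')^2+d(Sp,Sq)^2\le d(p',q')\big(d(p,Sq)+d(q,Sp)\big).\]
The left-hand side is at least $2d(p',q')d(Sp,Sq)$, and $Sp=Sq$ if $p'=q'$. Hence
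\begin{equation}\label{mean}
2d(Sp,Sq)\le d(p,Sq)+d(q,Sp).
\end{equation}

It suffices to treat $k=0$. By \eqref{mean}, $2d(x_i,x_j)\le d(x_{i-1},x_j)+d(x_i,x_{j-1})$ for $i,j\ge1$. Starting from $(i,j)=(n,n+1)$, lower one of the two indices, chosen by a fair coin. Do this $n$ times, stopping early if $i=j$. The expected value of $d(x_i,x_j)$ does not decrease, and $d(x_i,x_j)\le2R_0$ always. The difference $j-i$ is a simple random walk starting at $1$, and it avoids $0$ for $n$ steps with probability
\[2^{-n}\binom n{\lfloor n/2\rfloor}\le\frac1{\sqrt{n+1}}.\]
The claim follows.
\end{proof}

\begin{theorem}\label{thm-main}
Let $X$ be a CAT$(-1)$ space and let $T_1,T_2:X\to X$ have $(P_2)$. Suppose that $u\in\Fix(S)$, $\delta=d(u,T_1u)>0$ and $d(x_0,u)\le b$. Define $(x_n),(y_n)$ by \eqref{it} and $\eta$ by \eqref{eta}. Then
\begin{equation}\label{length}
\sum_{n=0}^\infty d(y_n,y_{n+1})\le\sum_{n=0}^\infty d(x_n,x_{n+1})\le\frac{32b}{\sqrt\eta},
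\end{equation}
and for $n\ge1$,
\begin{equation}\label{rate}
d(y_n,y_{n+1})\le d(x_n,x_{n+1})\le\max\Big\{\frac{16b}n,\ \frac{9b}{\sqrt n}\,e^{-\eta n/16}\Big\}.
\end{equation}
If $X$ is complete, then $(x_n)$ converges strongly to some $p\in\Fix(S)$, and $(y_n)$ converges to $T_1p$.
\end{theorem}

\begin{proof}
Call $n$ {\it regular} if it satisfies (a) in Lemma \ref{lem-tri}, and {\it exceptional} otherwise. By telescoping,
\begin{equation}\label{regular}
\sum_{n\text{ regular}}r_n\le4(R_0+R_1)\le8b.
\end{equation}
We claim that if at least $4i$ exceptional indices are smaller than $n$, then
\begin{equation}\label{claim}
r_n\le\beta_i:=\frac{3b\,e^{-\eta i/2}}{\sqrt{i+1}}.
\end{equation}
This is clear for $i=0$. Let $i\ge1$ and let $k_1<\dots<k_{4i}<n$ be exceptional. Among the $2i$ indices $k_{i+1},\dots,k_{3i}$, at least $i$ satisfy (c) or at least $i$ satisfy (b).

In the first case, Lemma \ref{lem-walk} and $k_{i+1}\ge i$ give
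\[r_n\le(1-\eta)^ir_{k_{i+1}}\le(1-\eta)^i\frac{2b}{\sqrt{i+1}}\le\beta_i.\]
In the second case, at least $i/2$ of the indices satisfying (b) have the same parity. Hence $R_k\le(1-\eta)^{i/2}b$ for $k:=k_{3i}+2$. Since $n-k+1\ge i$, Lemma \ref{lem-walk} gives $r_n\le2R_k/\sqrt i\le\beta_i$. This proves \eqref{claim}.

It follows that
\[\sum_{n\text{ exceptional}}r_n\le4\sum_{i=0}^\infty\beta_i\le12b\,e^{\eta/2}\int_0^\infty\frac{e^{-\eta t/2}}{\sqrt t}\,dt\le\frac{31b}{\sqrt\eta}.\]
Together with \eqref{regular}, \eqref{chain} and $8\le1/\sqrt\eta$, this gives \eqref{length}.

Now let $n\ge1$. If at least $n/2$ of the indices $0,\dots,n-1$ are regular, then $nr_n/2\le8b$ by \eqref{regular} and the monotonicity of $(r_n)$. Otherwise \eqref{claim} applies with $i=\lfloor n/8\rfloor$, and
\[r_n\le\frac{3\sqrt8\,e^{\eta/2}\,b}{\sqrt n}\,e^{-\eta n/16}\le\frac{9b}{\sqrt n}\,e^{-\eta n/16}.\]
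This proves \eqref{rate}. A sequence of finite length is Cauchy, so the last assertion follows from the continuity of $T_1$ and $T_2$.
\end{proof}

\begin{remark}
By \eqref{rate},
\[\Phi(\varepsilon,b,\delta):=\max\Big\{\Big\lceil\frac{16b}\varepsilon\Big\rceil,\ \Big\lceil\frac{16}\eta\ln\frac{9b}\varepsilon\Big\rceil\Big\}\]
is a rate of asymptotic regularity. For small $\varepsilon$ it equals $\lceil16b/\varepsilon\rceil$, whatever the positive gap. Since $\eta$ increases with $\delta$, any positive lower bound on the gap may be used in place of $\delta$.
\end{remark}

\section{Rate of metastability}

We now allow errors, as in \cite{ALN,KLN}:
\begin{equation}\label{it-err}
d(y_n,T_1x_n)\le\varepsilon_n,\qquad d(x_{n+1},T_2y_n)\le\varepsilon'_n.
\end{equation}
Put $\gamma_n:=\varepsilon_n+\varepsilon'_n$, so that $d(x_{n+1},Sx_n)\le\gamma_n$. The following lemma says that $S$ satisfies a condition of Caristi's type \cite{Car} with a Lipschitz potential.

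\begin{lemma}\label{lem-car}
The function $V(x):=2d(x,u)+2d(Sx,u)+d(x,Sx)$ is $6$-Lipschitz, $V(u)=0$, and
\[\eta\,d(x,Sx)\le V(x)-V(Sx)\qquad\text{whenever }d(x,u)\le b.\]
\end{lemma}

\begin{proof}
The first two assertions are immediate. For the exact iteration \eqref{it} starting at $x$, we have
\[V(x)-V(Sx)=2(R_0-R_2)+(r_0-r_1).\]
Both summands are nonnegative and $r_0\le2R_0$. In each case of Lemma \ref{lem-tri}, one of the summands is therefore at least $\eta r_0$.
\end{proof}

\begin{theorem}\label{thm-meta}
Let $X,T_1,T_2,u,\delta$ be as in Theorem \ref{thm-main}. Let $(x_n),(y_n)$ satisfy \eqref{it-err} with $d(x_0,u)+\sum_n\gamma_n\le b$. Then both sequences have length at most $L:=7b/\eta$, and both have the rate of metastability
\[\Psi(\varepsilon,g):=\tilde g^{(\lfloor L/\varepsilon\rfloor)}(0),\qquad\text{where }\tilde g(n):=n+g(n).\]
If $X$ is complete, they converge strongly to some $p\in\Fix(S)$ and to $T_1p$, respectively.
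\end{theorem}

\begin{proof}
Since $d(x_{n+1},u)\le d(x_n,u)+\gamma_n$, we have $d(x_n,u)\le b$ for all $n$. By Lemma \ref{lem-car},
\[\eta\,d(x_n,Sx_n)\le V(x_n)-V(x_{n+1})+6\gamma_n.\]
Summing and using $V(x_0)\le6d(x_0,u)$, we get $\sum_nd(x_n,Sx_n)\le6b/\eta$. So $(x_n)$ has length at most $6b/\eta+b$. As
\[d(y_n,y_{n+1})\le d(x_n,x_{n+1})+\varepsilon_n+\varepsilon_{n+1},\]
the length of $(y_n)$ is at most $6b/\eta+3b\le L$.

Put $n_j:=\tilde g^{(j)}(0)$. The intervals $[n_j,n_{j+1}]$ for $0\le j\le\lfloor L/\varepsilon\rfloor$ do not overlap, and there are more than $L/\varepsilon$ of them. A sequence of length at most $L$ therefore has length at most $\varepsilon$ on one of them. This gives the rate $\Psi$. Convergence follows from finite length, continuity and $\gamma_n\to0$.
\end{proof}

Unlike the rate in \cite[Theorem 4.5]{KLN}, $\Psi$ involves neither a modulus of total boundedness nor a Cauchy modulus for the errors. Since the fixed points of a resolvent are the minimizers of the function, we also obtain the following.

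\begin{corollary}
Let $X$ be a complete CAT$(-1)$ space. Suppose that \eqref{min} has a solution and that $f_1,f_2$ have no common minimizer. If the two resolvents are applied alternately with summable errors, then $(x_n,y_n)$ has finite length and converges strongly to a solution of \eqref{min}.
\end{corollary}

\section{Optimality}

\begin{proposition}\label{prop-sharp}
Let $0<b\le1$ and $0<\delta\le\theta\le1$. There are firmly nonexpansive $T_1,T_2:\mathbb H^3\to\mathbb H^3$ with gap $\delta$, and a point $x_0$ within distance $b$ of a fixed point of $S$, such that
\[d(x_n,x_{n+1})\ge\frac{b\theta}2\,e^{-7\theta^2(n+1)}\qquad\text{for all }n\in\N.\]
\end{proposition}

\begin{proof}
Use the hyperboloid model, consisting of all $(z_0,z_1,w)\in\R^2\times\mathbb C$ with $z_0>0$ and $z_0^2-z_1^2-|w|^2=1$. Let $G$ be the screw motion
\[G(z_0,z_1,w):=(z_0\cosh\delta+z_1\sinh\delta,\ z_0\sinh\delta+z_1\cosh\delta,\ e^{i\theta}w).\]
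Define $T_1x$ as the unique fixed point of the contraction $z\mapsto\frac12x+\frac12Gz$, where the right-hand side denotes the geodesic midpoint. This standard construction gives a firmly nonexpansive mapping \cite{GR,ALL}. Indeed, for $t\in[0,1]$ and $x_t:=(1-t)x+tT_1x$, we have $T_1x=(1-s)x_t+sGT_1x$ with $s=(1-t)/(2-t)$. Convexity of the metric then gives
\[d(T_1x,T_1y)\le(1-s)d(x_t,y_t)+s\,d(T_1x,T_1y).\]
Let $T_2$ be the metric projection onto the plane $\Pi:=\{z_1=0\}$. It sends $(z_0,z_1,w)$ to $(z_0,0,w)/\sqrt{1+z_1^2}$.

Let $x\in\Pi$ have complex coordinate $w(x)$ with $|w(x)|\le1$, and let $z=(z_0,z_1,w):=T_1x$. As $z$ is the midpoint of $x$ and $Gz$, we have the vector identity $x=2\chi z-Gz$, where
\[\chi:=\cosh d(z,Gz)=\cosh\delta+(\cosh\delta-\cos\theta)|w|^2.\]
In coordinates,
\[w(x)=(2\chi-e^{i\theta})w,\qquad(2\chi-\cosh\delta)z_1=z_0\sinh\delta.\]
For $x=u:=(1,0,0)$, this gives $w=0$ and $z_1=z_0\tanh\delta$. So $Su=u$ and the gap is $\delta$.

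In general $|w|\le|w(x)|\le1$, so $\cosh\delta\le\chi\le1+2\theta^2$. Also $0<z_1\le z_0\tanh\delta$, which gives $z_1^2\le(1+|w|^2)\sinh^2\delta\le3\theta^2$. Next,
\[1\le|2\chi-e^{i\theta}|^2=(2\chi-1)^2+4\chi(1-\cos\theta)\le(1+5\theta^2)^2.\]
Hence $w(x)=\zeta\,w(Sx)$, where $\zeta:=(2\chi-e^{i\theta})\sqrt{1+z_1^2}$ satisfies
\[1\le|\zeta|\le e^{7\theta^2},\qquad|\zeta-1|\ge|\operatorname{Im}\zeta|\ge\sin\theta.\]

Choose $x_0\in\Pi$ with $|w(x_0)|=b$, so that $d(x_0,u)\le b$. Then
\[|w(x_n)-w(x_{n+1})|\ge b\sin\theta\;e^{-7\theta^2(n+1)}.\]
The set $\{|w|\le1\}$ is a convex disc in $\Pi$, on which the line element is at least $|dw|/\sqrt2$. Since $\sin\theta\ge\theta/\sqrt2$, the claim follows.
\end{proof}

\begin{remark}
For $b,\delta\le1$, the number $\eta$ is comparable to $\delta^2$. Taking $\theta=\delta$ in Proposition \ref{prop-sharp} gives an orbit of length at least $b/(2e^7\delta)$, so \eqref{length} has the optimal order. For a given $n$, taking $\theta=\max\{\delta,(n+1)^{-1/2}\}$ gives
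\[d(x_n,x_{n+1})\ge\frac{b}{2e^7\sqrt{n+1}}\,e^{-7\delta^2(n+1)}.\]
This matches the second term of \eqref{rate}, up to absolute constants in the factor and in the exponent.

For the first term, take $X=\R$, $T_1x=(1-\tau)x+\delta$, $T_2y=y-\delta$ and $x_0=b$, where $0<\tau<1$. Then $x_n=(1-\tau)^nb$, and $\tau=1/(n+1)$ gives $d(x_n,x_{n+1})\ge b/(e(n+1))$. Letting $\tau\to0$ shows that no rate of convergence for $(x_n)$ can depend only on $b$ and $\delta$.
\end{remark}

\begin{remark}\label{rem-hundal}
Neither the positive gap nor the negative curvature can be dropped. Hundal \cite{Hun} constructed closed convex cones $K_1,K_2\subseteq\ell^2$, one of them a hyperplane, and a starting point whose alternating projections do not converge in norm. The sets $K_1\times\{0\}$ and $K_2\times\{\delta\}$ give the same failure in the Hilbert space $\ell^2\times\R$ with any gap $\delta$.

Now give the open unit ball $\mathbb B$ of $\ell^2$ the Klein metric,
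\[\cosh d(w,z)=\frac{1-\langle w,z\rangle}{\sqrt{(1-\|w\|^2)(1-\|z\|^2)}},\]
which makes it a complete CAT$(-1)$ space. Let $K$ be a closed convex cone and let $p$ be the Hilbert projection of $w\in\mathbb B$ onto $K$. For $z\in K\cap\mathbb B$,
\[\frac{1-\langle w,z\rangle}{\sqrt{1-\|z\|^2}}\ge\frac{1-\langle p,z\rangle}{\sqrt{1-\|z\|^2}}\ge\sqrt{1-\|p\|^2},\]
with equality throughout at $z=p$. So $p$ is also the hyperbolic projection of $w$ onto $K\cap\mathbb B$. Hundal's orbit, scaled into $\mathbb B$, is therefore a nonconvergent orbit with gap zero in a complete CAT$(-1)$ space.
\end{remark}

\section{More than two mappings}

The number of mappings was used in Lemma \ref{lem-tri} only to show that consecutive iterates lie on the same side of $u$. In general, two out of any three consecutive iterates still do.

\begin{theorem}\label{thm-many}
Let $X$ be a complete CAT$(-1)$ space. Let $T_1,\dots,T_m:X\to X$ have $(P_2)$ and no common fixed point, and suppose that $S:=T_m\circ\dots\circ T_1$ has a fixed point $u$. Put $u_0:=u$, $u_j:=T_ju_{j-1}$ and $\delta:=\max_jd(u_{j-1},u_j)>0$. If $d(x_0,u)\le b$ and $x_n:=S^nx_0$, then
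\[\sum_{n=0}^\infty d(x_n,x_{n+2})\le\frac{16b}\eta.\]
Hence $(x_{2n})$ and $(x_{2n+1})$ converge strongly to points $p$ and $q$ with $Sp=q$ and $Sq=p$. If every nondegenerate segment of $X$ lies in exactly one geodesic line, then $p=q$.
\end{theorem}

\begin{proof}
The sequences $R_n:=d(x_n,u)$, $r_n:=d(x_n,x_{n+1})$ and $s_n:=d(x_n,x_{n+2})$ are nonincreasing, with $r_n\le2R_n$ and $s_n\le2\min\{R_n,r_n\}$. We show that
\begin{equation}\label{many}
\eta s_n\le2(R_n-R_{n+3})+2(r_n-r_{n+2})+(s_n-s_{n+1}).
\end{equation}
This is clear unless
\[R_{n+3}>(1-\eta)R_n,\qquad r_{n+2}>(1-\eta)r_n,\qquad s_{n+1}>(1-\eta)s_n,\]
so assume these three inequalities. Choose $j$ with $d(u_{j-1},u_j)=\delta$, and put $w_i:=T_{j-1}\cdots T_1x_{n+i}$ for $i=0,1,2$. By nonexpansivity:
\begin{itemize}
\item all pairs among $w_0,w_1,w_2,u_{j-1}$ are tight for $T_j$;
\item the distances $d(w_i,u_{j-1})$ and $d(T_jw_i,u_j)$ lie in $[R_{n+3},R_n]$, and so are positive;
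\item $d(w_i,w_k)\ge\min\{r_{n+2},s_{n+1}\}\ge s_n/4$ for $i\ne k$.
\end{itemize}
Two of the three signs $\sigma(u_{j-1},w_i)$ agree. Proposition \ref{prop-line} for $T_j$ then gives $s_n\le16(R_n-R_{n+3})$, which proves \eqref{many}. Summing over $n$ yields $\eta\sum_ns_n\le6b+8b+2b$. The convergence statement follows.

Suppose finally that segments lie in unique lines and that $p\ne q$. Let $\ell$ be the line through $p_0:=p$ and $q_0:=q$, and put $p_j:=T_jp_{j-1}$ and $q_j:=T_jq_{j-1}$. Since $(p_m,q_m)=(q,p)$, the distance $d(p_j,q_j)$ is independent of $j$. By \eqref{P2}, each quadrilateral $p_{j-1},q_{j-1},q_j,p_j$ has $\psi=0$ and $d(p_{j-1},p_j)=d(q_{j-1},q_j)$. If the latter distance is positive, Lemma \ref{lem-quad} shows that each of $p_j,q_j$ lies on a common segment with $p_{j-1}$ and $q_{j-1}$. By induction, all the points lie on $\ell$. Identifying $\ell$ with $\R$, we get
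\[0=\psi=\big((q_j-p_j)-(q_{j-1}-p_{j-1})\big)^2\]
for every $j$. Thus $p-q=q-p$, a contradiction.
\end{proof}

\begin{remark}
The last hypothesis holds in real hyperbolic spaces of any dimension and in the Hilbert ball. Without it, period two occurs already for $m=3$. Let $X$ be a tripod with legs of length $2$. Let $T_j$ be the resolvent of order $1$ of the distance to the tip of the $j$-th leg. It moves each point towards that tip by $1$, stopping at the tip. The point of the third leg at distance $t\in[0,1]$ from the center goes successively to distance $1-t$ on the first leg, $t$ on the second, and $1-t$ on the third. So $S$ acts on this segment as the reflection $t\mapsto1-t$.
\end{remark}

\begin{thebibliography}{99}\footnotesize

\bibitem{ALL} D. Ariza-Ruiz, L. Leu\c stean, G. L\'opez-Acedo, Firmly nonexpansive mappings in classes of geodesic spaces, Trans. Amer. Math. Soc. 366 (2014), 4299--4322.

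\bibitem{ALN} D. Ariza-Ruiz, G. L\'opez-Acedo, A. Nicolae, The asymptotic behavior of the composition of firmly nonexpansive mappings, J. Optim. Theory Appl. 167 (2015), 409--429.

\bibitem{BSS} M. Ba\v c\'ak, I. Searston, B. Sims, Alternating projections in CAT(0) spaces, J. Math. Anal. Appl. 385 (2012), 599--607.

\bibitem{BB} J.-B. Baillon, R. E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, 1996, 51--81.

\bibitem{Ban} S. Banert, Backward--backward splitting in Hadamard spaces, J. Math. Anal. Appl. 414 (2014), 656--665.

\bibitem{BCR} H. H. Bauschke, P. L. Combettes, S. Reich, The asymptotic behavior of the composition of two resolvents, Nonlinear Anal. 60 (2005), 283--301.

\bibitem{BN} I. D. Berg, I. G. Nikolaev, Quasilinearization and curvature of Aleksandrov spaces, Geom. Dedicata 133 (2008), 195--218.

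\bibitem{BH} M. R. Bridson, A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, 1999.

\bibitem{Car} J. Caristi, Fixed point theorems for mappings satisfying inwardness conditions, Trans. Amer. Math. Soc. 215 (1976), 241--251.

\bibitem{CSV} R. Cominetti, J. A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'ski\u\i--Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), 757--772.

\bibitem{GR} K. Goebel, S. Reich, Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings, Dekker, 1984.

\bibitem{Hun} H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35--61.

\bibitem{Koh} U. Kohlenbach, Applied Proof Theory: Proof Interpretations and their Use in Mathematics, Springer, 2008.

\bibitem{KLN} U. Kohlenbach, G. L\'opez-Acedo, A. Nicolae, Quantitative asymptotic regularity results for the composition of two mappings, arXiv:1512.05810.

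\bibitem{KLN2} U. Kohlenbach, G. L\'opez-Acedo, A. Nicolae, Moduli of regularity and rates of convergence for Fej\'er monotone sequences, Israel J. Math. 232 (2019), 261--297.

\bibitem{LP} A. Lytchak, A. Petrunin, Cyclic projections in Hadamard spaces, arXiv:2104.09026.

\bibitem{Rei} S. Reich, The alternating algorithm of von Neumann in the Hilbert ball, Dynam. Systems Appl. 2 (1993), 21--25.

\end{thebibliography}

\end{document}
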